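# Competing with the Best Prior: Oracle Inequalities and Minimax Rates for Meta-Learning the Gibbs Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The performance of the Gibbs algorithm depends on its prior, which can be learned from $T$ related tasks with $n$ observations each. Riou, Alquier and Chérief-Abdellatif proved that one can match the best PAC-Bayes *bound* in a class of priors, up to a constant factor and a cost $O(1/T)$. We show that one can match the best *risk* in the class, which may be exponentially smaller. Under Bernstein's condition with constant $c$, at inverse temperature $\alpha n$, the cost is $O(1/(nT))$ and the leading constant is $1+O(\alpha c)$. Both orders are optimal. We then ask for leading constant one, and determine the minimax regret up to a logarithmic factor. Besides the classical rates for $nT$ observations, it contains a term of order $\alpha/\sqrt T$, which does not decrease with $n$.

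**Keywords:** meta-learning, Gibbs algorithm, PAC-Bayes bounds, Bernstein's condition, oracle inequalities, minimax rates.

## 1. Introduction

A learner that has solved many related problems should need fewer observations for the next one. Meta-learning formalizes this by drawing tasks independently from an unknown environment (Baxter, 2000). A within-task algorithm processes each data set, and a meta-level procedure tunes this algorithm across tasks. When the within-task algorithm is Bayesian, the natural object to tune is its prior.

The usual method minimizes a PAC-Bayes bound. For Gibbs posteriors, this amounts to maximizing a tempered marginal likelihood (Pentina and Lampert, 2014; Amit and Meir, 2018; Rothfuss et al., 2021). The resulting guarantees compare the learner with the prior that has the best bound. That prior can predict much worse than another one in the same class. This paper studies the cost of competing with the prior that predicts best.

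## 2. Approach and Contributions

Our starting point is the main theorem of Riou et al. (2025), recalled in (1) below. We strengthen its benchmark and its rate together.

We score a prior by the training error of its Gibbs posterior, with no within-task entropy term. This is valid because the training error satisfies an exponential inequality, at a scale of order $n$, which does not involve the complexity of the prior. We also let the new task take part in the choice of the prior.

**Overview of the paper:**

- Section 3 fixes the setting. It gives an example where the procedure of Riou et al. has constant excess risk, while the best prior has exponentially small excess risk.
- Section 4 contains the oracle inequality (Theorem 3), a version whose leading constant tends to one (Theorem 4), and the minimax rates (Theorem 5). It also shows that the order $1/T$ cannot be improved if the prior is fixed before the new task is seen (Proposition 6).
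- Section 5 applies Theorem 3 to concurrent priors and discrete priors.
- Section 6 discusses earlier work and the ideas we borrow.

## 3. Problem Definition and Notations

Let $\ell:\mathcal Z\times\Theta\to[0,C]$ be a loss. All maps are assumed measurable. We write $\rho(h)=\int h\,d\rho$ and $[k]=\{1,\dots,k\}$. The symbol $\lesssim$ hides absolute constants only.

A task is a distribution $P$ on $\mathcal Z$, observed through $S=(Z_1,\dots,Z_n)\sim P^n$. Its risk $R_P(\theta)=\mathbb E\,\ell(Z,\theta)$ is assumed to have a minimizer $\theta^*_P$, and $\hat R_S$ denotes the empirical risk. With $f_\theta(z)=\ell(z,\theta)-\ell(z,\theta_P^*)$, put
$$\Delta(\theta)=\mathbb E f_\theta(Z),\qquad \hat\Delta(\theta)=\frac1n\sum_{i=1}^n f_\theta(Z_i),\qquad V(\theta)=\mathbb E f_\theta(Z)^2 .$$

Fix $\alpha>0$. The Gibbs posterior with prior $\pi$ is
$$\rho^\pi_S(d\theta)\propto e^{-\alpha\sum_{i}\ell(Z_i,\theta)}\,\pi(d\theta).$$
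We write $\rho^\pi_{S\setminus I}$ when the indices in $I$ are omitted from the sum, and drop the superscript when $\pi$ is fixed.

The tasks $P_1,\dots,P_{T+1}$ are drawn independently from an environment $\mathcal P$, with samples $S_1,\dots,S_{T+1}$. The last one is the new task. Taking expectations over $P\sim\mathcal P$ and $S\sim P^n$, define
$$\mathcal E(\pi)=\mathbb E\,\rho_S^\pi(R_P),\qquad \mathcal E^-(\pi)=\mathbb E\,\rho_{S\setminus\{1\}}^\pi(R_P),\qquad \mathcal E^*=\mathbb E\,R_P(\theta_P^*).$$
Thus $\mathcal E(\pi)$ is the meta-risk of $\pi$, and $\mathcal E^-(\pi)$ is its meta-risk with $n-1$ observations.

A *meta-learner* $A$ maps $(S_1,\dots,S_{T+1})$ to a distribution on $\Theta$. Its expected risk on $P_{T+1}$ is denoted by $\mathcal E(A)$. It is *prior-based* if it returns $\rho^{\hat\pi}_{S_{T+1}}$, where $\hat\pi$ is a possibly randomized function of $S_1,\dots,S_T$.

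### 3.1 Bernstein's condition

**Assumption 1.** For $\mathcal P$-almost every task, $V(\theta)\le c\,\Delta(\theta)$ for all $\theta$.

We set $\mathbb I_B=1$ when this assumption is made and $\mathbb I_B=0$ when it is not.

### 3.2 The PAC-Bayes benchmark

Let $\mathcal M$ be a set of priors, $\mathcal G$ a set of distributions on $\mathcal M$, and $\Lambda\in\mathcal G$. Given a score $\hat L(\pi,S)$, a number $\beta>0$ and $T'\in\{T,T+1\}$, define
$$\hat\Pi_{T'}(\hat L,\beta)\in\operatorname*{argmin}_{\Pi\in\mathcal G}\Big\{\frac1{T'}\sum_{t=1}^{T'}\mathbb E_{\pi\sim\Pi}\hat L(\pi,S_t)+\frac{\mathrm{KL}(\Pi\|\Lambda)}{\beta T'}\Big\}.$$
We assume that a minimizer exists, and select it independently of the order of the tasks.

Riou et al. use the score $\rho_S^\pi(\hat R_S)+\mathrm{KL}(\rho_S^\pi\|\pi)/(\alpha n)$, with $T'=T$ and a constant $\beta_0\le 1/C$. They prove that the resulting prior-based learner $A_0$ satisfies
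$$\mathcal E(A_0)-\mathcal E^*\le\frac{2}{1-\frac{\alpha c\,\mathbb I_B}{2(1-C\alpha)}}\ \inf_{\Pi\in\mathcal G}\Big\{\Pi(\mathcal B_\alpha)+\frac{\mathrm{KL}(\Pi\|\Lambda)}{\beta_0T}+\frac{\alpha C^2(1-\mathbb I_B)}8\Big\},\tag{1}$$
where
$$\mathcal B_\alpha(\pi)=\mathbb E_P\inf_\rho\Big\{\rho(\Delta)+\frac{\mathrm{KL}(\rho\|\pi)}{\alpha n}\Big\}.$$
They also allow the last infimum to be restricted to a subfamily, which only enlarges it.

**Example.** Take $\Theta=\{0,\frac14,1\}$ and $\ell(z,\theta)=\theta$, so that $C=c=1$ and $\mathcal E^*=0$. Suppose $\lambda=\alpha n\ge3$. Let $\mathcal G$ be unrestricted and let $\Lambda$ be uniform on
$$\pi_1=e^{-\lambda/2}\delta_0+(1-e^{-\lambda/2})\delta_1,\qquad \pi_2=\delta_{1/4}.$$
Then $\mathcal E(\pi_1)\le e^{-\lambda/2}$, but $\mathcal B_\alpha(\pi_1)\ge\frac12-\frac{\log2}\lambda\ge\frac14=\mathcal B_\alpha(\pi_2)$. The score of $A_0$ equals $\mathcal B_\alpha$ here, so $A_0$ picks $\pi_2$ with probability at least $1/2$. Hence $\mathcal E(A_0)\ge1/8$ for all $T$ and all $\beta_0$.

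Competing with $\mathcal E(\pi)$ therefore requires another score. We use the training error
$$\hat L_0(\pi,S)=\rho^\pi_S(\hat R_S),\qquad \mathcal T(\pi)=\mathbb E\,\hat L_0(\pi,S).$$

**Lemma 1.** *For every prior, $\mathcal T(\pi)\le\min\{\mathcal E(\pi),\ \mathcal E^-(\pi),\ \mathcal E^*+\mathcal B_\alpha(\pi)\}$.*

*Proof.* Fix $P$. The posterior $\rho_S$ minimizes $\rho(\hat R_S)+\mathrm{KL}(\rho\|\pi)/(\alpha n)$. So for every $\nu$ that does not depend on $S$,
$$\mathbb E_S\,\rho_S(\hat R_S)+\frac{\mathbb E_S\,\mathrm{KL}(\rho_S\|\pi)}{\alpha n}\le\nu(R_P)+\frac{\mathrm{KL}(\nu\|\pi)}{\alpha n}.$$
This gives the third bound. The choice $\nu=\mathbb E_S\rho_S$ and the convexity of KL give the first.

Let $\ell_1=\ell(Z_1,\cdot)$. Tilting by $e^{-\alpha\ell_1}$ decreases the mean of $\ell_1$, so $\rho_S(\ell_1)\le\rho_{S\setminus\{1\}}(\ell_1)$. By symmetry of the observations, taking expectations gives the second bound. ∎

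## 4. Main Results

### 4.1 An exponential inequality for the training error

For $\eta>0$ with $(2\alpha+\eta)C<3$, put
$$\kappa=\frac{4\alpha+\eta}{2\big(1-(2\alpha+\eta)C/3\big)}.$$

**Theorem 2.** *For every task and every prior,*
$$\mathbb E_S\exp\big\{\eta n\,\rho_S(\Delta-\hat\Delta-\kappa V)\big\}\le1.\tag{2}$$
*Moreover, for all $\alpha,\eta>0$,*
$$\mathbb E_S\exp\big\{\eta n\big[\rho_S(R_P-\hat R_S)-(4\alpha+\eta)C^2/8\big]\big\}\le1.\tag{3}$$

*Proof.* Let $\gamma=2\alpha+\eta$. For (2), take $U=\Delta-\hat\Delta$ and $W=V/(1-\gamma C/3)$. For (3), take $U=R_P-\hat R_S$ and $W=C^2/4$. In both cases, Appendix A gives
$$\mathbb E_S\,e^{n(uU(\theta)-u^2W(\theta)/2)}\le1\qquad\text{for all }\theta\text{ and }|u|\le\gamma.\tag{4}$$

Following the localization method of Catoni (2007), consider the probability measure $\mu\propto e^{-\alpha n(R_P+\eta W/2)}\pi$, which does not depend on $S$. With $h=\alpha n(U+\eta W/2)$, we have $\rho_S\propto e^h\mu$. Jensen's inequality gives
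$$\mathrm{KL}(\rho_S\|\mu)=\rho_S(h)-\log\mu(e^h)\le\rho_S(h)-\mu(h).$$
Define
$$X=\log\mu\big(e^{n(\gamma U-\gamma^2W/2)}\big),\qquad Y=n\,\mu(-\eta U-\eta^2W/2)=-\frac\eta\alpha\,\mu(h).$$
By (4), Fubini's theorem and Jensen's inequality, $\mathbb Ee^X\le1$ and $\mathbb Ee^Y\le1$. The Donsker–Varadhan formula yields
$$n\,\rho_S(\gamma U-\gamma^2W/2)\le X+\rho_S(h)+\frac\alpha\eta Y.$$
Since $\gamma-\alpha=\alpha+\eta$ and $\gamma^2+\alpha\eta=(\alpha+\eta)(4\alpha+\eta)$, this is equivalent to
$$\eta n\,\rho_S\Big(U-\frac{4\alpha+\eta}2W\Big)\le\frac{\eta X+\alpha Y}{\alpha+\eta}.$$
The convexity of the exponential concludes the proof. ∎

Under Assumption 1, the correction in (2) is at most a multiple of the excess risk. There is no additive constant, so nothing accumulates when the inequality is multiplied over tasks.

### 4.2 Oracle inequality for meta-learning

Put $\delta=\kappa c$ and $r=0$ if $\mathbb I_B=1$. Put $\delta=0$ and $r=(4\alpha+\eta)C^2/8$ if $\mathbb I_B=0$; in that case $\alpha$ and $\eta$ are unrestricted.

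**Theorem 3.** *Assume $\delta<1$.*

*(a) Let $A$ draw $\pi\sim\hat\Pi_{T+1}(\hat L_0,\eta n)$ and return $\rho^\pi_{S_{T+1}}$. Then*
$$\mathcal E(A)-\mathcal E^*\le\frac1{1-\delta}\inf_{\Pi\in\mathcal G}\Big\{\Pi(\mathcal E)-\mathcal E^*+\frac{\mathrm{KL}(\Pi\|\Lambda)}{\eta\, n\,(T+1)}+r\Big\}.$$

*(b) Let $1/\beta=C+1/(\eta n)$. The prior-based learner $A'$ that draws $\pi\sim\hat\Pi_T(\hat L_0,\beta)$ satisfies*
$$\mathcal E(A')-\mathcal E^*\le\frac2{1-\delta}\inf_{\Pi\in\mathcal G}\Big\{\Pi(\mathcal E)-\mathcal E^*+\frac{\mathrm{KL}(\Pi\|\Lambda)}{\beta T}+r\Big\}.$$

*In both bounds, $\Pi(\mathcal E)$ can be replaced by $\Pi(\mathcal T)$, and hence by $\Pi(\mathcal E^-)$ or by $\mathcal E^*+\Pi(\mathcal B_\alpha)$.*

The proof is in Appendix B. The learner $A$ uses the same data as $A_0$. The benchmark $\mathcal E(\pi)$ has the same sample size and temperature as the learner.

Under Assumption 1, the choice $\eta=\alpha\le1/(5c+C)$ gives $\delta\le1/2$, so that
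$$\mathcal E(A)-\mathcal E^*\le2\inf_{\Pi\in\mathcal G}\Big\{\Pi(\mathcal E)-\mathcal E^*+\frac{\mathrm{KL}(\Pi\|\Lambda)}{\alpha n(T+1)}\Big\}.\tag{5}$$
In the example of Section 3.2, the right side is at most $2e^{-\alpha n/2}+2\log2/(\alpha n(T+1))$.

Theorem 3 covers the whole range of (1) up to an absolute constant. Indeed, run it with both parameters equal to $\alpha/5$, and use $\mathcal B_{\alpha/5}\le5\mathcal B_\alpha$. Part (a) then gives at most $5/2$ times the right side of (1), with $\beta_0T$ replaced by $\alpha n(T+1)$.

### 4.3 Leading constant one

However small $\eta$ is, Theorem 3 keeps a term of order $\alpha$ in $\delta$ or $r$. It reflects the optimism of the training error, which we now correct.

Let $1\le k\le n$ satisfy $k\alpha C\le1/16$. Write $\ell_j=\ell(Z_j,\cdot)$ and define
$$D_j=\sum_{I\subseteq[j]}(-1)^{|I|}\rho^\pi_{S\setminus I},\qquad \hat L_k(\pi,S)=\hat L_0(\pi,S)-D_0(\ell_1)+\sum_{j=1}^k(D_{j-1}-D_j)(\ell_j),$$
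where $D_0=\rho_S^\pi$. For $k=1$ this is a leave-one-out correction. The later terms extrapolate from $n-1$ observations to $n$.

**Theorem 4.** *There is an absolute constant $K\ge1$ with the following property. Let $0<\beta\le\frac1{KC}\min\{n,\frac1{\alpha C}\}$, and put*
$$v=\frac1n+\alpha^2C^2,\qquad \delta=K\beta vc\,\mathbb I_B,\qquad r=K\beta vC^2(1-\mathbb I_B),\qquad \zeta=3\cdot4^{-k}.$$
*Draw $\pi\sim\hat\Pi_{T+1}(\hat L_k,\beta)$.*

*(a) If $k=1$ and $\delta<1$, the learner returning $\rho^\pi_{S_{T+1}\setminus\{1\}}$ satisfies*
$$\mathcal E(A)-\mathcal E^*\le\frac1{1-\delta}\inf_{\Pi\in\mathcal G}\Big\{\Pi(\mathcal E^-)-\mathcal E^*+\frac{\mathrm{KL}(\Pi\|\Lambda)}{\beta(T+1)}+r\Big\}.$$

*(b) If $\zeta+\delta<1$, the learner returning $\rho^\pi_{S_{T+1}}$ satisfies*
$$\mathcal E(A)-\mathcal E^*\le\frac{1+\zeta}{1-\zeta-\delta}\inf_{\Pi\in\mathcal G}\Big\{\Pi(\mathcal E)-\mathcal E^*+\frac{\mathrm{KL}(\Pi\|\Lambda)}{\beta(T+1)}+r\Big\}.$$

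The proof is in Appendix C. Now $\delta$ and $r$ vanish as $\beta\to0$. For $\alpha C$ of order $n^{-1/2}$, the usual choice without Assumption 1, the largest admissible $k$ gives $\zeta=e^{-\Omega(\sqrt n)}$.

### 4.4 Minimax rates

In this subsection $C=1$. A *problem* consists of $\mathcal Z$, $\Theta$, $\ell$ and a set $\mathcal M$ of at most $M$ priors, where $M\ge2$. Define
$$\mathfrak R=\sup_{\text{problems}}\ \inf_A\ \sup_{\mathcal P}\Big\{\mathcal E(A)-\min_{\pi\in\mathcal M}\mathcal E(\pi)\Big\}.$$
The infimum is over all meta-learners. The inner supremum is over environments that satisfy Assumption 1 and $\min_\pi\mathcal E(\pi)\le\mathcal E^*+\varepsilon$. Define $\mathfrak R^-$ in the same way, with $\mathcal E^-(\pi)$ in place of $\mathcal E(\pi)$. Put
$$s=\frac{\log M}{T+1},\qquad \Psi_1=\sqrt{\frac{c\varepsilon s}n}+\frac{cs}n,\qquad \Psi_2=\alpha\min\{c\varepsilon,\sqrt{c\varepsilon s}\}.$$

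**Theorem 5.** *Let $c\ge4$, $\alpha\le1/(16c)$, $0\le\varepsilon\le1/c$ and $s\le n/c^2$. Then*
$$\Psi_1+\frac{\Psi_2}{\log^{3/2}(e+c\varepsilon/s)}\ \lesssim\ \mathfrak R^-\ \lesssim\ \Psi_1+\Psi_2 .$$
*The same bounds hold for $\mathfrak R$, with $4^{-k}\varepsilon$ added on the right, where $k=\min\{n,\lfloor1/(16\alpha)\rfloor\}$. If $s\ge c\varepsilon$, both $\mathfrak R$ and $\mathfrak R^-$ are of exact order $\Psi_1+\Psi_2$.*

*When the supremum is over all environments, these statements hold with $c=4$ and $\varepsilon=1/4$.*

The proof is in Appendix D. For unrestricted environments, $\Psi_1+\Psi_2$ has order
$$\sqrt{\frac{\log M}{nT}}+\alpha\min\Big\{1,\sqrt{\frac{\log M}T}\Big\}.$$

The term $\Psi_1$ is the cost of choosing among $M$ fixed predictors with $n(T+1)$ observations. The term $\Psi_2$ is the extra cost of choosing among Gibbs algorithms.

Taking $\varepsilon=0$ shows that the remainder in Theorem 3(a), with $\eta$ of order $1/c$, is optimal. Taking $\varepsilon=1/c$, $s\ge1$ and $n\to\infty$ shows that any oracle inequality whose remainder vanishes with $n$ needs a leading constant $1+\Omega(\alpha c)$.

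The difference between the two parts of Theorem 3 is also unavoidable, as we prove in Appendix E.

**Proposition 6.** *Let $\alpha n\ge6$. There is a problem with at most $M$ priors and the following property. For every prior-based learner, even one choosing $\hat\pi$ outside $\mathcal M$, some environment satisfies Assumption 1 with $c=1$ and*
$$\min_{\pi\in\mathcal M}\mathcal E(\pi)-\mathcal E^*\le e^{-\alpha n/2},\qquad \mathcal E(A)-\mathcal E^*\ge\frac1{32}\min\Big\{1,\frac{\lfloor\log_2M\rfloor}{2T}\Big\}.$$

## 5. Applications of Theorem 3

Here Assumption 1 holds, $\eta=\alpha=1/(5c+C)$, $\mathcal G$ is unrestricted, and $A$ is the learner of Theorem 3(a). Appendix A gives
$$\mathbb E_S\,e^{-un\hat\Delta(\theta)}\le e^{-0.9\,un\Delta(\theta)}\qquad(0\le u\le\alpha).\tag{6}$$

### 5.1 Concurrent priors

**Proposition 7.** *Let $\Lambda$ be uniform on $M$ priors. Suppose that each satisfies $\pi(\Delta\le2u)\le2^{d_{\pi,P}}\pi(\Delta\le u)$ for all $u>0$ and almost every task. Then*
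$$\mathcal E(A)-\mathcal E^*\le\frac{6\min_\pi\mathbb E_P\,d_{\pi,P}}{\alpha n}+\frac{2\log M}{\alpha n(T+1)}.$$

*Proof.* Let $\lambda=\alpha n$, $\varphi(u)=-\log\pi(e^{-u\Delta})$ and $\hat\varphi(u)=-\log\pi(e^{-u\hat\Delta})$. By concavity,
$$\rho_S(\hat\Delta)=\hat\varphi'(\lambda)\le\frac3\lambda\big(\hat\varphi(\lambda)-\hat\varphi(2\lambda/3)\big).$$
The Donsker–Varadhan formula gives $\mathbb E_S\hat\varphi(\lambda)\le\varphi(\lambda)$. Jensen's inequality and (6) give $\mathbb E_S\hat\varphi(2\lambda/3)\ge\varphi(\lambda/2)$.

Since $e^{-\varphi(u)}=\int_0^\infty e^{-x}\pi(\Delta\le x/u)\,dx$, we have $\varphi(\lambda)-\varphi(\lambda/2)\le d_{\pi,P}\log2$. Now apply (5) with $\mathcal T$ as the benchmark. ∎

When $\pi(\Delta\le u)=u^d$ on $[0,1]$, the right side of (1) has order $d\log n/n+\log M/T$ for large $n$. Proposition 7 improves both terms.

### 5.2 Learning discrete priors

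Let $|\Theta|=M$, and suppose that $\theta_P^*$ almost surely lies in an unknown set $\Theta^*$ of size $m^*$. As in Riou et al., the priors are the uniform distributions on nonempty subsets of $\Theta$. The measure $\Lambda$ gives mass at least $2^{-m}\binom Mm^{-1}$ to each subset of size $m$.

**Proposition 8.** *Let $g\ge0$ be a lower bound on all nonzero values of $\Delta$. Then*
$$\mathcal E(A)-\mathcal E^*\le2\min\Big\{\frac{\log m^*}{\alpha n},\ Cm^*e^{-0.9\,\alpha ng}\Big\}+\frac{2m^*\log(2eM/m^*)}{\alpha n(T+1)}.$$

*Proof.* In (5), take $\Pi$ to be the point mass at the uniform prior $\pi$ on $\Theta^*$. Its divergence from $\Lambda$ is at most $m^*\log(2eM/m^*)$, and $\mathcal B_\alpha(\pi)\le\log m^*/(\alpha n)$. Also $\rho_S^\pi(\{\theta\})\le e^{-\alpha n\hat\Delta(\theta)}$, so (6) gives the exponential bound. ∎

The corresponding bound of Riou et al. has order $\log m^*/n+m^*\log(2eM/m^*)/T$. When $\log m^*\ll\log M$, it improves on the single-task rate $\log M/n$ once $T\gg nm^*$. Proposition 8 does so once $T\gg m^*$.

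## 6. Discussion

**Comparison to Riou et al. (2025).** Their proof establishes a Bernstein condition across tasks for the negative log marginal likelihood. This ties the guarantee to $\mathcal B_\alpha$. Theorem 3(b) obtains the true risk as benchmark in their protocol, and Theorem 3(a) also gains a factor of order $\alpha nC$ in the remainder. The difference between tuning a prior by marginal likelihood and by cross-validation was studied asymptotically, for one regular model, by Watanabe (2015).

**Comparison to Catoni (2007) and Maurer (2024).** Localized priors, and their use for comparing posteriors and removing logarithms in a single task, are due to Catoni. Theorem 2 and Proposition 7 use his method. The inequality $\mathcal T\le\mathcal E$ is known; see Aminian et al. (2021).

Bounds on the generalization gap of Gibbs posteriors that do not involve the prior appear in Lever et al. (2013), Dziugaite and Roy (2018) and Maurer (2024). Inequality (3) is close to a bound of Maurer. His variance-dependent bound has an additive term of order $\alpha^2C^3$, which does not vanish for constant $\alpha$. The absence of such a term in (2) is what makes (5) possible. In Appendix C we condition on the output of a private algorithm, as in Jung et al. (2020).

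**Comparison to Aliakbarpour et al. (2024).** Treating the new task as one of $T+1$ exchangeable tasks is a reduction from improper meta-learning to multi-task learning. They give such a reduction for classification with a shared representation, and we claim no novelty for this step. Their bounds compare with the best hypothesis in a class and depend on its VC dimension. Ours compare with a learning algorithm at the same sample size and have no within-task complexity term.

**Lower bounds.** The term $\Psi_1$ comes from a classical hypercube construction (Massart and Nédélec, 2006; Tsybakov, 2009). To our knowledge, the term $\Psi_2$ is new. Its construction draws on the random energy model (Derrida, 1981) and on the undetectability of sparse mixtures (Donoho and Jin, 2004).

## 7. Conclusion and open problems

A meta-learner can compete with the true risk of the best Gibbs prior at a cost of order $1/(nT)$, if a factor $1+O(\alpha c)$ is allowed. Removing this factor creates an additional cost, proportional to $\alpha$ and independent of $n$.

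Two gaps remain in Theorem 5 when $s<c\varepsilon$. We do not know the correct power of the logarithm multiplying $\Psi_2$, nor whether the term $4^{-k}\varepsilon$ is needed for $\mathfrak R$. Our results hold in expectation. They allow any variational family $\mathcal G$ at the meta level, but use exact Gibbs posteriors within tasks.

## Appendix A. Some Useful Formulas

**Change of measure.** For bounded $h$, the Donsker–Varadhan formula states that $\log\mu(e^h)=\sup_\rho\{\rho(h)-\mathrm{KL}(\rho\|\mu)\}$.

**Exponential moments.** We have $e^x\le1+x+x^2$ for $x\le1$, and $e^x\le1+x+\frac{x^2}{2(1-|x|/3)}$ for $|x|<3$. The latter gives, for $|u|C<3$,
$$\mathbb E_S\,e^{un(\Delta-\hat\Delta)(\theta)}\le\exp\frac{nu^2V(\theta)}{2(1-|u|C/3)}.$$
Hoeffding's lemma gives $\mathbb E_S\,e^{un(R_P-\hat R_S)(\theta)}\le e^{nu^2C^2/8}$ for all real $u$.

**Testing** (Tsybakov, 2009, Chapter 2). Let $H^2(p,q)=\sum(\sqrt p-\sqrt q)^2$. This quantity is subadditive over products. If $H^2(p,q)\le1/4$ or $\mathrm{KL}(p\|q)\le1/2$, the total variation distance is at most $1/2$. Every test between $p$ and $q$ then has average error at least $1/4$.

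## Appendix B. Proof of Theorem 3

For a function $F(\pi,P,S)$, write $F_t=F(\cdot,P_t,S_t)$ and $\bar F=\frac1{T'}\sum_{t\le T'}F_t$.

**Lemma 9.** *(i) If $F$ is bounded and $\mathbb Ee^{\beta F(\pi,P,S)}\le1$ for every $\pi$, then every data-dependent $\hat\Pi$ satisfies*
$$\mathbb E\,\hat\Pi(\bar F)\le\frac{\mathbb E\,\mathrm{KL}(\hat\Pi\|\Lambda)}{\beta T'}.$$

*(ii) Suppose that the hypothesis of (i) holds for $F=aX-\hat L+\xi-r$. Here $a,r$ are constants, $X(\pi,P,S)$, $\hat L(\pi,S)$ and $\xi(P,S)$ are bounded, and $\mathbb E\xi=\mathcal E^*$. Then $\hat\Pi=\hat\Pi_{T+1}(\hat L,\beta)$ satisfies*
$$a\,\mathbb E\,\hat\Pi(X_{T+1})\le\inf_{\Pi\in\mathcal G}\Big\{\Pi(\mathbb E\hat L)-\mathcal E^*+\frac{\mathrm{KL}(\Pi\|\Lambda)}{\beta(T+1)}+r\Big\}.$$

*Proof.* Independence gives $\mathbb E\,\Lambda(e^{\beta T'\bar F})\le1$. Part (i) follows from the Donsker–Varadhan formula and Jensen's inequality. Applied to the function in (ii), it reads
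$$a\,\mathbb E\,\hat\Pi(\bar X)\le\mathbb E\Big[\frac1{T'}\sum_{t\le T'}\hat\Pi(\hat L_t)+\frac{\mathrm{KL}(\hat\Pi\|\Lambda)}{\beta T'}\Big]-\mathcal E^*+r,\tag{7}$$
where $\hat L_t$ stands for $\hat L(\cdot,S_t)$.

Take $T'=T+1$. By definition of $\hat\Pi$, the bracket can only increase when $\hat\Pi$ is replaced by a fixed $\Pi\in\mathcal G$. Since $\hat\Pi$ is a symmetric function of the tasks, $\mathbb E\,\hat\Pi(\bar X)=\mathbb E\,\hat\Pi(X_{T+1})$. ∎

Let $X=\rho_S^\pi(\Delta)$. Take $\xi=\hat R_S(\theta_P^*)$ if $\mathbb I_B=1$, and $\xi=R_P(\theta_P^*)$ otherwise. By Theorem 2, the function $F=(1-\delta)X-\hat L_0+\xi-r$ satisfies $\mathbb Ee^{\eta nF}\le1$. Lemma 9(ii) proves part (a) with benchmark $\mathcal T$.

For part (b), take $T'=T$. We have $0\le X\le C$, and $e^{-x}\le1-x/2$ on $[0,1]$. Hence $\mathbb E\exp\{(\frac12\mathbb EX-X)/C\}\le1$ for every $\pi$. Lemma 9(i) gives
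$$\tfrac12\big(\mathcal E(A')-\mathcal E^*\big)\le\mathbb E\,\hat\Pi(\bar X)+\frac{C\,\mathbb E\,\mathrm{KL}(\hat\Pi\|\Lambda)}T.$$
Multiply by $1-\delta\le1$ and apply (7) with exponent $\eta n$. The two divergence terms add up to at most $\mathbb E\,\mathrm{KL}(\hat\Pi\|\Lambda)/(\beta T)$. The definition of $\hat\Pi_T(\hat L_0,\beta)$ now gives (b) with benchmark $\mathcal T$.

The other benchmarks follow from Lemma 1. ∎

## Appendix C. Proof of Theorem 4

By scaling, assume $C=1$. Fix $P$ and $\pi$.

**Step 1: the corrections are small.** Let $d_j=dD_j/d\rho_S$ for $1\le j\le k$. Fix $\theta$, and for $w\in\mathbb C^j$ define
$$\frac1{g(w)}=\int\exp\Big\{\alpha\sum_{i\le j}w_i\big(\ell_i(\theta')-\ell_i(\theta)\big)\Big\}\rho_S(d\theta').$$
At the indicator vector of $I\subseteq[j]$, $g$ equals $(d\rho_{S\setminus I}/d\rho_S)(\theta)$. Therefore
$$d_j(\theta)=(-1)^j\int_{[0,1]^j}\partial_1\cdots\partial_jg(w)\,dw.$$

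If $\alpha\sum|w_i|<1/2$, then $|1/g-1|\le e^{1/2}-1\le2/3$. On this region $g$ is analytic and $|g|\le3$. The region contains the polydisc of radius $1/(4j\alpha)$ around every point of $[0,1]^j$. Cauchy's estimate gives $|d_j|\le3(4j\alpha)^j$, uniformly in $S$ and $\theta$. Since $4j\alpha\le1/4$,
$$\|d_k\|_\infty\le\zeta,\qquad \sum_{j=1}^k\|d_j\|_\infty\le12\alpha\sum_{j\ge1}j4^{1-j}\le22\alpha.\tag{8}$$

**Step 2: the mean of the score.** The signed measure
$$D_{j-1}-D_j=\sum_{I\subseteq[j-1]}(-1)^{|I|}\rho_{S\setminus(I\cup\{j\})}$$
does not depend on $Z_j$. By symmetry, $\mathbb E_S\hat L_0=\mathbb E_SD_0(\ell_1)$. Telescoping gives $\mathbb E_S\hat L_k=\mathbb E_S(\rho_S-D_k)(R_P)$. Each $D_j$ with $j\ge1$ has total mass zero, so
$$G:=(\rho_S-D_k)(\Delta)-\hat L_k+\hat R_S(\theta_P^*)$$
has mean zero.

**Step 3: a decomposition.** Given $S$, draw $\theta\sim\rho_S$. Changing one observation multiplies the density $d\rho_S/d\pi$ by a factor in $[e^{-2\alpha},e^{2\alpha}]$. So the law of $Z_i$ given $(\theta,Z_1,\dots,Z_{i-1})$ has a density with respect to $P$ in the same interval.

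Let $m_i$ be the mean of $f_\theta(Z_i)$ under this conditional law. As $\alpha\le1/16$, we have $|m_i-\Delta(\theta)|\le3\alpha\sqrt{V(\theta)}$, and the conditional second moment is at most $2V(\theta)$. Define
$$U=\frac1n\sum_{i=1}^n\big(m_i-f_\theta(Z_i)\big),$$
$$Y=\frac1n\sum_{i=1}^n(\Delta-m_i)-d_k\Delta+d_1f_\theta(Z_1)-\sum_{j=2}^k(d_{j-1}-d_j)f_\theta(Z_j),$$
where $\Delta$, $V$ and the $d_j$ are evaluated at $\theta$.

Because the $D_j$ have mass zero, $G=\mathbb E[U+Y\mid S]$. Since $\mathbb EU=0$, Step 2 gives $\mathbb EY=0$. Put $\omega=66\alpha$. Using (8), Minkowski's inequality, $\Delta^2\le V\le1$ and $3+44\sqrt2\le66$, we get
$$|Y|\le\omega,\qquad \mathbb EY^2\le\omega^2\,\mathbb EV.$$

**Step 4: exponential moments.** Let $0<u\le\min\{n,1/(5\omega)\}$. Applying $e^x\le1+x+x^2$ under each successive conditional law gives
$$\mathbb E\,e^{uU-2u^2V/n}\le1.$$

Next let $Y'=uY-2u^2\omega^2V$. Then $Y'\le1$ and
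$$\mathbb E(Y')^2\le u^2\omega^2(1+2u\omega)^2\,\mathbb EV\le2u^2\omega^2\,\mathbb EV=-\mathbb EY'.$$
Hence $\mathbb Ee^{Y'}\le1$.

Take $K=8\cdot66^2$ and $u=2\beta$, which is admissible. The Cauchy–Schwarz inequality, followed by Jensen's inequality given $S$, yields
$$\mathbb E_S\exp\Big\{\beta\Big[G-\frac K2\beta v\,\rho_S(V)\Big]\Big\}\le1.\tag{9}$$

**Step 5: conclusion.** In (9), bound $V$ by $c\Delta$ or by $1$, according to $\mathbb I_B$. We apply Lemma 9(ii) with $\xi=\hat R_S(\theta_P^*)$.

For (a), we have $\rho_S-D_1=\rho_{S\setminus\{1\}}$ and $\rho_S\le2\rho_{S\setminus\{1\}}$. Take $X=\rho_{S\setminus\{1\}}(\Delta)$ and $a=1-\delta$. Step 2 gives $\mathbb E\hat L_1=\mathcal E^-(\pi)$.

For (b), (8) and $\Delta\ge0$ give $|D_k(\Delta)|\le\zeta\rho_S(\Delta)$. Take $X=\rho_S(\Delta)$ and $a=1-\zeta-\delta$. Step 2 gives $\mathbb E\hat L_k-\mathcal E^*\le(1+\zeta)(\mathcal E(\pi)-\mathcal E^*)$. ∎

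## Appendix D. Proof of Theorem 5

### D.1 Upper bounds

Let $\mathcal G$ be unrestricted, $\Lambda$ uniform, and $\Pi$ the point mass at the best prior. In Theorem 3(a), take
$$\eta=\min\Big\{\frac1{4c},\sqrt{\frac s{nc\varepsilon}}\Big\}.$$
Then $\delta\le(4\alpha+\eta)c\le1/2$. For either benchmark, the regret is at most
$$2\delta\varepsilon+\frac{2s}{\eta n}\lesssim\alpha c\varepsilon+\Psi_1.$$
This suffices if $c\varepsilon\le K^2s$.

Otherwise use Theorem 4 with $\beta=\min\{1/(8Kcv),\sqrt{s/(vc\varepsilon)}\}$. This choice is admissible and gives $\delta\le1/8$. Part (a) bounds the regret by a constant times
$$\sqrt{vc\varepsilon s}+cvs\le\Psi_1+\alpha\sqrt{c\varepsilon s}+c\alpha^2s\le\Psi_1+2\Psi_2 .$$
Since $\zeta\le3/4$, part (b) gives the same order with an additional $O(\zeta\varepsilon)$.

For unrestricted environments, set $\mathbb I_B=0$. Use Theorem 3(a) with $\eta=\sqrt{s/n}$ if $s\ge K^{-2}$, and Theorem 4 with $\beta=\sqrt{s/v}$ otherwise. The lower bound in this case follows from the one for $c=4$ and $\varepsilon=1/4$.

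### D.2 Enforcing Bernstein's condition

Let $m=\lfloor\log_2M\rfloor$, so that $s/2\le m/(T+1)\le3s/2$. Our priors $\pi_\sigma$ and environments $\mathcal P_\sigma$ are indexed by $\sigma\in\{0,1\}^m$. We bound the regret on average over uniform $\sigma$.

Each observation carries a label $x\in\{0,\dots,m\}$, and all losses vanish when $x=0$. Write $p_P=P(x\ne0)$. Suppose that some fixed $r_0\in[1/4,3/4]$ satisfies
$$r_0\,p_P\le R_P(\theta)\le\tfrac34\,p_P\qquad\text{for all tasks and all }\theta.$$

We *pad* the problem by adding $N'$ parameters of prior mass zero, whose losses are recorded in the observation. When $x\ne0$, these losses are independent Bernoulli variables. They have mean $3/4$, except for one parameter $j^*$, which has mean $r_0-1/c$. The index $j^*$ is drawn uniformly and independently for each task.

The optimal risk is now $(r_0-1/c)p_P$. Every parameter other than $j^*$ satisfies $V\le p_P\le c\Delta$, so Assumption 1 holds. The values $\mathcal E(\pi_\sigma)$ and $\mathcal E^-(\pi_\sigma)$ are unchanged.

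Given $j^*$, the law of the new sample has density at most $4^n$ with respect to the law in which all added parameters have mean $3/4$. So any learner outputs $j^*$ with probability at most $4^n/N'$. The other added parameters are no better than any original one, and the added losses can be simulated without knowing $\sigma$.

A lower bound on the average risk in the original problem therefore holds in the padded one, up to $4^n/N'$. We let $N'\to\infty$ in the supremum over problems.

### D.3 The term $\Psi_1$

Let $\Theta=\{0,1\}^m$ and $\pi_\sigma=\delta_\sigma$. Under $\mathcal P_\sigma$ all tasks coincide, and an observation is a pair $(x,y)$. Each $x\in[m]$ has probability $p/m$. Given such an $x$, the bit $y$ differs from $\sigma_x$ with probability $1/2-\tau$. With the remaining probability, $(x,y)=(0,0)$. The loss is $\mathbf 1\{x\ne0,\ y\ne\theta_x\}$.

Put $u=m/(n(T+1))$ and $\tau=\frac18\sqrt{u/p}$. Our choices of $p$ will ensure $\tau\le1/4$. The laws of the data for two neighboring values of $\sigma$ then have divergence at most $22\tau^2p/u\le1/2$. Each coordinate of the output is wrong with probability at least $1/4$, so the regret is at least
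$$\frac{2\tau p}4=\frac{\sqrt{pu}}{16}.$$

First take $p=c^2u/16\le1$. Then $\tau=1/(2c)$, $V=c\Delta$, and the best prior has excess risk zero. The regret is at least $cu/64$, which suffices if $\varepsilon\le cu$.

If $\varepsilon>cu$, take $p=c\varepsilon$, so that $\tau\le1/(8c)$, and pad with $r_0=1/2-\tau$. The best prior has excess risk $\varepsilon$, and the regret is at least $\sqrt{c\varepsilon u}/16$. Thus $\mathfrak R,\mathfrak R^-\gtrsim\Psi_1$.

### D.4 The term $\Psi_2$

We hide a small fraction of good parameters among bad ones. The smallest training error usually belongs to a good parameter, so the Gibbs posterior selects one. Yet few good parameters stand out, so their risk cannot be estimated accurately.

Assume $\varepsilon>0$. For an absolute constant $L_0\ge8$ chosen below, put
$$p=\frac{c\varepsilon}2,\qquad \bar T=1+\frac{Tp}m,\qquad L=L_0+\log\bar T,\qquad b=\frac\alpha2,\qquad a=\frac bL .$$
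Since $2p/(3s)\le\bar T\le1+2p/s$, it suffices to prove a lower bound of order
$$\frac{p\,\alpha}{L^{3/2}\sqrt{\bar T}}.\tag{10}$$
If $a\sqrt n<4$, then (10) is at most $8p/\sqrt{n\bar T}\lesssim\Psi_1$, and Section D.3 applies. We now assume $a\sqrt n\ge4$.

**Columns.** Let $\phi(u)=e^u/(1+e^u)$, and let $Q_u$ be the law of $\mathrm{Bin}(n,\phi(u))-n/2$. Then
$$Q_u(y)=Q_0(y)\,e^{uy}/\cosh^n(u/2).$$
By Stirling's formula, $Q_0(y)\le1/\sqrt n$ everywhere. Moreover, $Q_0(y)\ge c_1/\sqrt n$ at the support points with $|y|\le\sqrt n/2$, for an absolute $c_1\in(0,1]$. Set
$$K_0=\frac{2e^2}{c_1},\qquad N=\big\lceil2K_0b\sqrt n\cosh^n(b/2)\big\rceil,\qquad w=\frac N{2\cosh^n(b/2)} .$$
Thus $K_0b\sqrt n\le w\le2K_0b\sqrt n$.

For $u\in[a,2a]$, a *column of kind $u$* is a Bernoulli distribution chosen at random. It is *good*, with mean $\phi(u)$, with probability
$$\lambda_u=\frac{\cosh^n(u/2)}{2\cosh^n(b/2)}\le\frac12 .$$
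Otherwise it is *bad*, with mean $\phi(b)$.

The *value* of a column is the sum of $n$ draws from it, minus $n/2$. It is a sufficient statistic for these draws, and its law is $q_u=(1-\lambda_u)Q_b+\lambda_uQ_u$. We have
$$g_u(y):=N\lambda_uQ_u(y)=wQ_0(y)e^{uy},\qquad NQ_b(y)=2wQ_0(y)e^{by}.\tag{11}$$

**The environments.** Fix $\tau\in(0,a]$. In each task, all observations share one label $x$. It equals $0$ with probability $1-p$, and is uniform on $[m]$ otherwise.

A task with $x\ne0$ has $2N$ independent columns, indexed by $(i,j)\in\{0,1\}\times[N]$. They have kind $a$ if $i=\sigma_x$, and kind $a+\tau$ otherwise. An observation consists of $x$ and one independent draw from each column.

Let $\Theta=(\{0,1\}\times[N])^m$. The loss of $\theta$ is the draw from column $\theta_x$. The prior $\pi_\sigma$ is uniform on $\prod_x(\{\sigma_x\}\times[N])$.

**The risk of $\pi_\sigma$.** In a task with label $x\neq0$, the posterior selects a column of block $\sigma_x$ with probability proportional to $e^{-2by}$, where $y$ is the value of the column.

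The interval $[-2/a,-1/a]$ contains at least $1/(2a)$ support points, all with $|y|\le\sqrt n/2$. By (11), the expected number of good columns of the block with value at most $-1/a$ is at least
$$w\cdot\frac{c_1}{\sqrt n}\cdot\frac{e^{-2}}{2a}\ge L.$$
By independence, such a column exists with probability at least $1-e^{-L}$. When it does, a column of value $y$ has posterior mass at most $\min\{1,e^{-2b(y+1/a)}\}$. So the probability of selecting a bad column is at most
$$e^{-L}+\sum_yNQ_b(y)\min\{1,e^{-2b(y+1/a)}\}\le e^{-L}+4K_0b\,e^{-L}\sum_ye^{-b|y+1/a|}\le17K_0e^{-L}.$$

Omitting one observation multiplies this probability by at most $e^\alpha\le2$. Since $\phi(b)-\phi(a)\le\alpha/8$,
$$\max\{\mathcal E(\pi_\sigma),\mathcal E^-(\pi_\sigma)\}\le p\big(\phi(a)+5K_0\alpha e^{-L}\big).\tag{12}$$

**The information in one task.** Differentiating in $u$ gives
$$N\dot q_u(y)=yg_u(y)-Q_b(y)\sum_{y'}y'g_u(y').$$
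Let $J_u=\sum_yy^2g_u(y)^2/(Nq_u(y))$. By the Cauchy–Schwarz inequality, $(\sum_yyg_u(y))^2\le NJ_u$. Since $q_u\ge Q_b/2$, we also have $\sum_yQ_b(y)^2/(Nq_u(y))\le2/N$. Therefore
$$N\sum_y\frac{\dot q_u(y)^2}{q_u(y)}\le2J_u+4J_u=6J_u.$$

To bound $J_u$, use $Nq_u\ge g_u$ for $y\le0$, and $Nq_u(y)\ge wQ_0(y)e^{by}$ for $y>0$. As $u\ge a$ and $b-2u\ge a$,
$$J_u\le2K_0b\sum_yy^2e^{-a|y|}\lesssim\frac b{a^3}=\frac{L^3}{b^2}.$$
Integrating the derivative of $\sqrt{q_u}$ over $[a,a+\tau]$, we obtain
$$2N\,H^2(q_a,q_{a+\tau})\le3\tau^2\sup_uJ_u\lesssim\frac{\tau^2L^3}{b^2}.\tag{13}$$
This bound does not depend on $n$.

**The risk of an arbitrary learner.** Condition on the new task having label $x\ne0$, and compare two values of $\sigma$ that differ only at $x$. A task with label $x$ contributes at most the left side of (13) to the squared Hellinger distance. Each earlier task has this label with probability $p/m$, and contributes nothing otherwise. The total is thus $\lesssim\bar T\tau^2L^3/b^2$.

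Choose
$$\tau=\frac{c_2\,b}{L^{3/2}\sqrt{\bar T}}\le a,$$
with an absolute $c_2\le1$ small enough to make this total at most $1/4$. The constant $c_2$ does not depend on $L_0$.

The learner then selects the wrong block with probability at least $1/4$. All columns have mean at least $\phi(a)$, and those in the wrong block have mean at least $\phi(a+\tau)\ge\phi(a)+\tau/6$. Its average risk is therefore at least $p(\phi(a)+\tau/24)$.

Finally, $e^{-L}\le e^{-L/2}/\sqrt{\bar T}$. So a large enough absolute $L_0$ ensures $5K_0\alpha e^{-L}\le\tau/48$. By (12), the regret is at least $p\tau/48$, which has order (10).

Pad the problem with $r_0=\phi(a)$. Assumption 1 then holds, and the excess risk of $\pi_\sigma$ is at most $p(1/c+\tau/48)\le\varepsilon$ for both benchmarks. ∎

## Appendix E. Proof of Proposition 6

Let $\lambda=\alpha n$, $N=\lceil e^{\lambda/2}\rceil$, $m=\lfloor\log_2M\rfloor$ and $p=\min\{1,m/(2T)\}$. Define $\Theta$, $\pi_\sigma$ and the task labels as in Section D.4.

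A task with label $x\ne0$ is the point mass at $(x,\sigma_x,j)$, where $j$ is uniform on $[N]$. At the observation $(x,i,j)$, the loss of $\theta$ is:

- $0$ if $\theta_x=(i,j)$;
- $1$ if $\theta_x$ is another element of block $i$;
- $1/4$ if $\theta_x$ lies in the other block.

Then $\mathcal E^*=0$ and $V=\Delta^2\le\Delta$. Moreover, $\mathcal E(\pi_\sigma)\le(N-1)e^{-\lambda}\le e^{-\lambda/2}$.

Draw $\sigma$ uniformly, and condition on the new task having label $x\ne0$. With probability at least $1-Tp/m\ge1/2$, no earlier task has this label. On this event $\hat\pi$ is independent of $\sigma_x$. So with conditional probability at least $1/2$, its marginal on $\theta_x$ gives mass at least $1/2$ to the wrong block.

In that case, the posterior mass of $\{\theta_x=(\sigma_x,j)\}$ is at most $2e^{\lambda/4}$ times its prior mass. On average over $j$, this is at most $2e^{\lambda/4}/N\le1/2$. All other parameters have loss at least $1/4$. The average risk is therefore at least
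$$p\cdot\frac12\cdot\frac12\cdot\frac12\cdot\frac14=\frac p{32}.\qquad∎$$

## References

- M. Aliakbarpour, K. Bairaktari, G. Brown, A. Smith, N. Srebro and J. Ullman (2024). Metalearning with very few samples per task. *COLT*. arXiv:2312.13978.
- G. Aminian, Y. Bu, L. Toni, M. Rodrigues and G. Wornell (2021). An exact characterization of the generalization error for the Gibbs algorithm. *NeurIPS*.
- R. Amit and R. Meir (2018). Meta-learning by adjusting priors based on extended PAC-Bayes theory. *ICML*.
- J. Baxter (2000). A model of inductive bias learning. *Journal of Artificial Intelligence Research* 12.
- O. Catoni (2007). *PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning*. IMS. arXiv:0712.0248.
- B. Derrida (1981). Random-energy model: an exactly solvable model of disordered systems. *Physical Review B* 24.
- D. Donoho and J. Jin (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Annals of Statistics* 32.
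- G. K. Dziugaite and D. M. Roy (2018). Data-dependent PAC-Bayes priors via differential privacy. *NeurIPS*.
- C. Jung, K. Ligett, S. Neel, A. Roth, S. Sharifi-Malvajerdi and M. Shenfeld (2020). A new analysis of differential privacy's generalization guarantees. *ITCS*.
- G. Lever, F. Laviolette and J. Shawe-Taylor (2013). Tighter PAC-Bayes bounds through distribution-dependent priors. *Theoretical Computer Science* 473.
- P. Massart and É. Nédélec (2006). Risk bounds for statistical learning. *Annals of Statistics* 34.
- A. Maurer (2024). Generalization of Hamiltonian algorithms. arXiv:2405.14469.
- A. Pentina and C. H. Lampert (2014). A PAC-Bayesian bound for lifelong learning. *ICML*.
- C. Riou, P. Alquier and B.-E. Chérief-Abdellatif (2025). Bayes meets Bernstein at the meta level: an analysis of fast rates in meta-learning with PAC-Bayes. *Journal of Machine Learning Research* 26(2):1–60. Results are quoted from arXiv:2302.11709.
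- J. Rothfuss, V. Fortuin, M. Josifoski and A. Krause (2021). PACOH: Bayes-optimal meta-learning with PAC-guarantees. *ICML*.
- A. B. Tsybakov (2009). *Introduction to Nonparametric Estimation*. Springer.
- S. Watanabe (2015). Bayesian cross validation and WAIC for predictive prior design in regular asymptotic theory. arXiv:1503.07970.
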